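\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\let\epsilon\varepsilon

\title{Optimal Finite-Time Regret for Scale Free Bandits\\ with Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lat17} showed that a known bound $\kappa$ on the kurtosis allows asymptotically logarithmic regret when the location and scale of the rewards are unknown. We prove a bound that holds at every horizon and whose two terms are both of optimal order. For $k$ arms with unknown variances $\sigma_i^2$ and gaps $\Delta_i$, it implies that the regret after $n$ rounds is
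$O\big((n\sum_i\sigma_i^2)^{1/2}+\kappa\log(e+n/(k\kappa))\sum_i\Delta_i\big)$.
The algorithm is anytime and scale free, and the kurtosis assumption can be replaced by a weaker one that needs only two moments. Under the original assumption, the finite-time bound is attained together with the exact asymptotic constant. We also remove the need to know $\kappa$, at a price that we show cannot be avoided.
\end{abstract}

\section{Introduction}

This note determines how the regret of a scale free bandit algorithm must depend on the horizon, the number of arms, the individual variances and the kurtosis.

There are $k\ge2$ arms with unknown reward distributions $\nu_1,\dots,\nu_k$. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$. In round $t$ the learner selects an arm $A_t$ and sees a fresh sample from $\nu_{A_t}$. Write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $V=\sum_i\sigma_i^2$. We assume that some gap is positive and call the smallest positive gap $\Dm$. The regret is
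\[
\Reg_n=\E\left[\sum_{t=1}^n\Delta_{A_t}\right].
\]
Let $\cH_\kappa$ be the set of distributions with finite positive variance whose kurtosis $\E[(X-\mu)^4]/\sigma^4$ is at most $\kappa$. The main theorem of \citet{Lat17} gives an algorithm that knows only $\kappa$ and, for arms in $\cH_\kappa$, satisfies\footnote{The bound is stated there with $\kappa-1$ in place of $\kappa$, which is equivalent for $\kappa\ge2$. Near $\kappa=1$ the factor has to be $\kappa$, since Lemma~\ref{lem:facts}(b) with $p=1/2$ shows that the quantity $K_\kappa$ defined below is at most $\log2$ for every $\kappa>1$.}
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\frac{\Reg_n}{\log n}\le C\sum_{i:\Delta_i>0}\Delta_i\left(\kappa+\frac{\sigma_i^2}{\Delta_i^2}\right).
\end{equation}
That paper lists two further directions that we take up here: sharpening the finite-time behaviour, and attaining the optimal constant. Table~\ref{tab:known} shows the worst-case guarantees available under related assumptions. The earlier bounds that avoid the factor $\sqrt{\log n}$ use a known scale that is common to all arms.

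\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|cp{5.6cm}ll|}
\hline
&\textbf{Assumption}&\textbf{Known}&\textbf{Order of $\Reg_n$}\\\hline
1&Rewards in $[0,1]$\newline{\scriptsize\citet{AB09}}&range&$\sqrt{kn}$\\
2&Rewards in $[0,1]$\newline{\scriptsize\citet{AMS09}}&range&$\sqrt{nV\log n}+k\log n$\\
3&Gaussian, unit variance\newline{\scriptsize\citet{Lat18}}&variance&$\sqrt{kn}+\sum_i\Delta_i$\\
4&$\E[X^2]\le u^2$\newline{\scriptsize\citet{WS20}}&$u$&$u\sqrt{kn}$\\
5&Kurtosis at most $\kappa$\newline{\scriptsize from the argument of \citet{Lat17}}&$\kappa$&$\sqrt{nV\log n}+\kappa\log(n)\sum_i\Delta_i$\\
6&Assumption~\ref{ass}\newline{\scriptsize this note}&$\kappa$&$\sqrt{nV}+\kappa\log\big(e+\frac{n}{k\kappa}\big)\sum_i\Delta_i$\\
7&Assumption~\ref{ass}\newline{\scriptsize this note}&nothing&$\sqrt{nV}+(\log^2n+e^{C\kappa})\sum_i\Delta_i$\\\hline
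\end{tabular}
\caption{Assumptions and worst-case regret}\label{tab:known}
\end{table}

Our assumption asks that half of the variance survives truncation at about $\sqrt\kappa$ standard deviations.

\begin{assumption}\label{ass}
The number $\kappa\ge1$ is such that, for every arm $i$ and independent $X,X'\sim\nu_i$,
\[
\E\left[\min\left\{(X-X')^2/2,\ \kappa\sigma_i^2\right\}\right]\ge\sigma_i^2/2\,.
\]
\end{assumption}

Every member of $\cH_\kappa$ satisfies this with the same $\kappa$ (Lemma~\ref{lem:facts}), and Gaussians satisfy it with $\kappa=1$. By monotone convergence, every distribution with finite variance satisfies it for some $\kappa$, even if its kurtosis is infinite.

The results involve two measures of difficulty. With $\log_+x=\max\{0,\log x\}$, let
\begin{align}
\Phi_n&=\inf_{\epsilon>0}\left\{n\epsilon+\sum_{i=1}^k\frac{\sigma_i^2\,\big(1+\log_+(\Delta_i/\epsilon)\big)}{\max\{\Delta_i,\Dm,\epsilon\}}\right\},\label{eq:Phi}\\
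K_\kappa(\nu,\theta)&=\inf\left\{\KL(\nu,Q):Q\in\cH_\kappa\text{ has mean greater than }\theta\right\}.\nonumber
\end{align}
By \citet{BK96}, a strategy whose regret is $o(n^p)$ for all $p>0$ and all bandits in $\cH_\kappa^k$ has $\liminf_n\Reg_n/\log n\ge\sum_{i:\Delta_i>0}\Delta_i/K_\kappa(\nu_i,\mu^*)$ on each of them.

\begin{theorem}\label{thm:main}
Suppose that $\kappa$ is known.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, the basic algorithm of \S\ref{sec:alg} satisfies, for every $n$,
\begin{equation}\label{eq:main}
\Reg_n\le C\,\Phi_n+C\,\kappa\left(1+\log_+\frac{n}{k\kappa}\right)\sum_{i=1}^k\Delta_i\,,
\end{equation}
where $C$ is a universal constant.
\item[(b)] If $\kappa>1$ and all arms lie in $\cH_\kappa$, then the capped algorithm of \S\ref{sec:alg} satisfies \eqref{eq:main} for every $n$, and also
\[
\lim_{n\to\infty}\frac{\Reg_n}{\log n}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_\kappa(\nu_i,\mu^*)}\,.
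\]
\end{enumerate}
\end{theorem}

Neither algorithm uses the horizon, and neither changes its actions under an increasing affine transformation of the rewards. To interpret $\Phi_n$, put $H=\sum_i\sigma_i^2/\max\{\Delta_i,\Dm\}$. The choices $\epsilon=\sqrt{V/n}$ and $\epsilon=H/n$ give
\[
\Phi_n\le2\sqrt{nV}\qquad\text{and}\qquad
\Phi_n\le2H+\sum_{i:\Delta_i>0}\frac{\sigma_i^2}{\Delta_i}\log_+\frac{n\Delta_i}{H}\,.
\]
The first inequality yields row 6 of the table. The second shows that \eqref{eq:main} implies \eqref{eq:old}.

In \S\ref{sec:lower} we show that both terms of \eqref{eq:main} are needed. The term $\Phi_n$ is incurred somewhere near any given vector of means, even by a learner who knows the variances and knows that the noise is Gaussian. Once $n/(k\kappa)$ exceeds a constant, the second term is incurred on \emph{every} bandit in $\cH_\kappa^k$ by any learner with a comparable worst-case guarantee.

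The basic algorithm uses $\kappa$ only to set a minimum sample size $m_t$ for round $t$. This schedule can also be chosen without reference to $\kappa$.

\begin{theorem}\label{thm:unknown}
Run the basic algorithm with any nondecreasing schedule $m_t\ge32$. For every $n$ and every $\kappa$ for which Assumption~\ref{ass} holds,
\[
\Reg_n\le C\,\Phi_n+C\left(m_n+\kappa+\sum_{t=1}^ne^{-m_t/(128\kappa)}\right)\sum_{i=1}^k\Delta_i\,.
\]
The bracket is at most $\log^2n+e^{C\kappa}$ if $m_t=32+\log^2t$. It is at most $C_\alpha(n^\alpha+\kappa^{1/\alpha})$ if $m_t=32t^\alpha$ with $\alpha\in(0,1)$.
\end{theorem}

Thus the first term is unaffected by ignorance of $\kappa$, on all bandits with finite variances. For fixed $k$, the terms $e^{C\kappa}$ and $\kappa^{1/\alpha}$ are necessary apart from the values of the constants (\S\ref{sec:lower}). Exploration schedules that grow faster than $\log t$ have been used before to dispense with tail parameters \citep{ANKJ21,GSA26}. Trade-offs for an unknown range or an unknown raw moment bound are due to \citet{HS23} and \citet{GM26}.

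\paragraph{Contributions}
The central results are the finite-time bounds in Theorems~\ref{thm:main} and~\ref{thm:unknown} (\S\ref{sec:alg}) and the lower bounds that match them (\S\ref{sec:lower}). The limit in Theorem~\ref{thm:main}(b) shows that these guarantees cost nothing asymptotically. Its proof follows the KL-UCB approach \citep{BK96,CGMMS13}, which \citet{AJK21} carried out for a known moment bound. \citet{Ram26} characterises the classes on which the asymptotic lower bound is attainable and gives lower semicontinuity as a sufficient condition. Lemma~\ref{lem:lsc} establishes a property of that kind for $\cH_\kappa$.

\paragraph{Additional notation}
Let $T_i(t)$ be the number of plays of arm $i$ in the first $t$ rounds, and let $X_{i,u}$ be the reward from its $u$th play. All the $X_{i,u}$ are independent. In proofs the arms are ordered so that $0=\Delta_1\le\dots\le\Delta_k$. The letter $C$ denotes a universal constant whose value may change, and $\|\cdot\|_p$ is the $L^p$ norm.

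\begin{lemma}\label{lem:facts}
(a) Every distribution in $\cH_\kappa$ satisfies the inequality in Assumption~\ref{ass}.\\
(b) If $\nu$ has a finite fourth moment and $p(1-p)>1/(\kappa+3)$, then $Q=(1-p)\nu+p\delta_x$ lies in $\cH_\kappa$ for all large $x$, and $\KL(\nu,Q)\le-\log(1-p)$.
\end{lemma}

\begin{proof}
(a) The variable $Y=(X-X')^2/2$ has mean $\sigma^2$, and $\E Y^2\le(\kappa+3)\sigma^4/2\le2\kappa\sigma^4$. Now use $\min\{Y,a\}\ge Y-Y^2/(4a)$ with $a=\kappa\sigma^2$.
(b) As $x\to\infty$ the kurtosis of $Q$ tends to the Bernoulli kurtosis $1/(p(1-p))-3<\kappa$. The divergence bound holds because $Q\ge(1-p)\nu$.
\end{proof}

\section{Algorithm and upper bound}\label{sec:alg}

The index adds a bonus to a median-of-means estimate \citep{AMS96}, as in \citet{BCL13} and \citet{Lat17}. The new element is its confidence level, which is determined by the rank of the arm's current standard error among the standard errors of all past plays. Throughout this section, sums and suprema over $s$ and $b$ run over powers of two with $32\le b\le s$.

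\paragraph{Median-of-means estimator}
Split $X_{i,1},\dots,X_{i,s}$ into $b$ consecutive blocks of equal length, and let $\hat\mu_i(s,b)$ be the lower median of the block averages. For the analysis, define the standard error and the normalised excess deviation
\[
\omega_{i,s}=\frac{\sigma_i}{\sqrt s}\,,\qquad
\xi_{i,s,b}=\max\left\{0,\ \frac{|\hat\mu_i(s,b)-\mu_i|}{\omega_{i,s}}-4\sqrt b\right\}.
\]

\begin{lemma}\label{lem:mom}
$\PP(\xi_{i,s,b}>0)\le2^{-b}$, and $\E[\xi_{i,s,b}^p]\le C2^{-b}$ for $1\le p\le24$.
\end{lemma}

\begin{proof}
Let $y\ge0$. By Chebyshev's inequality, a block average is further than $\omega_{i,s}(4\sqrt b+y)$ from $\mu_i$ with probability at most $(4+y/\sqrt b)^{-2}$. If $\xi_{i,s,b}>y$, this happens for at least $b/2$ blocks. Hence
\[
\PP(\xi_{i,s,b}>y)\le2^b\big(4+y/\sqrt b\big)^{-b}=2^{-b}\big(1+y/(4\sqrt b)\big)^{-b}\le2^{-b}(1+y/32)^{-32},
\]
where the last step is Bernoulli's inequality with exponent $b/32\ge1$. Integrate over $y$.
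\end{proof}

\paragraph{Variance estimator}
Let $Y_{i,u}=(X_{i,2u-1}-X_{i,2u})^2/2$. Divide $Y_{i,1},\dots,Y_{i,s/2}$ into four groups according to $u$ modulo $4$, and let $v_i(s)$ be four times the smallest group average. For the analysis, put $\bar v_i=\max\{\sigma_i^2,\sup_sv_i(s)\}$ and
\[
\tau_i=\sup\left\{s:v_i(s)<\sigma_i^2\ \text{ or }\ \xi_{i,s,s}>0\right\},
\]
with $\tau_i=0$ if there is no such $s$. Both depend only on the rewards of arm $i$.

\begin{lemma}\label{lem:var}
$\|\bar v_i\|_2\le C\sigma_i^2$. Under Assumption~\ref{ass}, $\PP(\tau_i\ge x)\le6e^{-x/(128\kappa)}$ for all $x>0$.
\end{lemma}

\begin{proof}
The running averages within one residue class form a nonnegative reverse martingale with mean $\sigma_i^2$. By Doob's inequality, their supremum exceeds $x\sigma_i^2/4$ with probability at most $4/x$. The four classes are independent, so $\PP(\sup_sv_i(s)>x\sigma_i^2)\le(4/x)^4$. This proves the first claim.

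The variables $\min\{Y_{i,u}/(\kappa\sigma_i^2),1\}$ lie in $[0,1]$ and have mean at least $1/(2\kappa)$. By the multiplicative Chernoff bound, an average of $s/8$ of them is below $1/(4\kappa)$ with probability at most $e^{-s/(128\kappa)}$. So $\PP(v_i(s)<\sigma_i^2)\le4e^{-s/(128\kappa)}$. Also $\PP(\xi_{i,s,s}>0)\le2^{-s}$. Put $a=e^{-x/(128\kappa)}$. A union bound over the powers of two $s\ge x$ gives $\PP(\tau_i\ge x)\le\min\{1,5a/(1-a)\}\le6a$.
\end{proof}

\paragraph{Upper confidence bounds}
Fix a nondecreasing schedule $m_t\ge32$. Let $s_i(t)$ be the largest power of two not exceeding $T_i(t-1)$, or zero if the arm has not been played. For a power of two $s$, arm $i$ is played at most $s$ times while $s_i(t)=s$. It is therefore played at most $2x$ times while $1\le s_i(t)\le x$.

Arm $i$ is \emph{ready} in round $t$ if $s_i(t)\ge m_t$. If it is not ready, set $U_i(t)=\infty$. Otherwise write $s=s_i(t)$ and define
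\begin{align*}
w_i(t)&=\sqrt{v_i(s)/s}\,,\\
N_i(t)&=1+\#\left\{u<t:\ A_u\text{ was ready in round }u\text{ and }w_{A_u}(u)\ge w_i(t)/2\right\},\\
b_i(t)&=\min\left\{s,\ \text{the least power of two that is at least }32\log_2\big(2t/N_i(t)\big)\right\},\\
U_i(t)&=\hat\mu_i(s,b_i(t))+4\,w_i(t)\sqrt{b_i(t)}\,.
\end{align*}
Since $N_i(t)\le t$, we have $32\le b_i(t)\le s$.

When the variances are equal, $N_i(t)$ behaves like $\sum_j\min\{T_i,T_j\}$. Confidence levels built from such sums were introduced for a known common scale by \citet{Lat16,Lat18}. The rank $N_i(t)$ extends this idea to unknown and unequal scales. The next two lemmas control the rounds in which the index is too small and too large. For a fixed horizon $n$, let
\[
F(x)=\sum_{l=1}^k\min\left\{T_l(n),\ \bar v_l/x^2\right\}.
\]

\begin{lemma}\label{lem:under}
Suppose that $t\le n$, $\tau_j<m_t$ and $U_j(t)<\mu_j-y$ for some $y>0$. Then $s=s_j(t)$ and $b=b_j(t)$ satisfy
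\[
\omega_{j,s}\,\xi_{j,s,b}>y\qquad\text{and}\qquad t\le9\cdot2^{b/32}F(\omega_{j,s})\,.
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_{j,s}$. The index is finite, so $s\ge m_t>\tau_j$. Hence $w_j(t)\ge\omega$, which gives the first claim. Moreover $\xi_{j,s,s}=0$, so $b<s$. The definition of $b_j(t)$ then gives $t\le2^{b/32}N_j(t)$.

If a round $u$ with $A_u=l$ is counted in $N_j(t)$, then $w_l(u)\ge\omega/2$, and so $s_l(u)\le4\bar v_l/\omega^2$. There are at most $\min\{T_l(n),8\bar v_l/\omega^2\}$ such rounds. Thus $N_j(t)\le1+8F(\omega)$. Finally, the $j$th term of $F(\omega)$ is at least one.
\end{proof}

\begin{lemma}\label{lem:over}
Let $\epsilon>0$. Let $\mathcal O$ be the set of rounds $t\le n$ in which the played arm $i=A_t$ is ready, $s_i(t)>\tau_i$, $\Delta_i>\epsilon$ and $U_i(t)\ge\mu_i+\Delta_i/2$. Then
\[
\E\sum_{t\in\mathcal O}\Delta_{A_t}\le Cn\epsilon+C\sum_{i:\Delta_i>\epsilon}\frac{\sigma_i^2}{\Delta_i}\left(1+\log\frac{\Delta_i}\epsilon\right).
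\]
\end{lemma}

\begin{proof}
For $t\in\mathcal O$ write $i=A_t$, $s=s_i(t)$, $b=b_i(t)$ and $w=w_i(t)$. Since $w\ge\omega_{i,s}$,
\[
\Delta_i/2\le U_i(t)-\mu_i\le\omega_{i,s}\xi_{i,s,b}+8w\sqrt b\,.
\]
So either $\omega_{i,s}\xi_{i,s,b}\ge\Delta_i/4$ or $w\sqrt b\ge\Delta_i/32$. We distinguish three cases.

\emph{Case 1: $\omega_{i,s}\xi_{i,s,b}\ge\Delta_i/4$.} By Markov's inequality and Lemma~\ref{lem:mom} with $p=4$, the expected number of such plays of arm $i$ is at most
\[
\sum_ss\min\Big\{1,\sum_b\PP\big(\omega_{i,s}\xi_{i,s,b}\ge\Delta_i/4\big)\Big\}
\le\sum_s\min\left\{s,\frac{C\sigma_i^4}{s\Delta_i^4}\right\}\le\frac{C\sigma_i^2}{\Delta_i^2}\,.
\]

\emph{Case 2: $w\sqrt b\ge\Delta_i/32$, and either $w\ge\Delta_i$ or $b\le128\log_2(\Delta_i/\epsilon)$.} Since $w^2\le\bar v_i/s$, we get $s\le C\bar v_i(1+\log(\Delta_i/\epsilon))/\Delta_i^2$. The number of such plays of arm $i$ is at most twice this bound, and $\E\bar v_i\le C\sigma_i^2$.

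\emph{Case 3: all other rounds of $\mathcal O$.} Here
\begin{equation}\label{eq:range}
\frac{\epsilon}{32\sqrt b}<w<\Delta_i<2^{b/128}\epsilon\,.
\end{equation}
Group these rounds, across all arms, by the value of $b$ and by the interval $[y,2y)$, $y\in2^{\mathbb Z}$, that contains $w$. Let $t$ be the last round of a group. Every earlier round of the group is counted in $N_{A_t}(t)$, so the group has at most $N_{A_t}(t)$ members. Since $b\le64\log_2(2t/N_{A_t}(t))$, this number is at most $2n2^{-b/64}$. By \eqref{eq:range} there are at most $b$ nonempty groups for each $b$, and each of their rounds costs at most $2^{b/128}\epsilon$. The total cost is at most $2n\epsilon\sum_bb\,2^{-b/128}\le Cn\epsilon$.
\end{proof}

\paragraph{Algorithm}
In round $t$ the algorithm plays an arm that maximises
\[
\min\{U_i(t),G_i(t)\}\,,
\]
with ties resolved by any fixed rule. The \emph{cap} $G_i(t)$ may be any statistic of the past for which
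\begin{equation}\label{eq:cap}
\sum_{t=1}^\infty\sum_{i=1}^k\PP\big(G_i(t)<\mu_i\big)\le1\,.
\end{equation}
The \emph{basic} algorithm takes $G_i(t)=\infty$. The \emph{capped} algorithm takes the relative entropy bound defined in Appendix~\ref{app:asym}, which satisfies \eqref{eq:cap} for arms in $\cH_\kappa$. Related combinations of two indices appear in \citet{GHMS22} and \citet{IGM26}. When $\kappa$ is known, both versions use
\begin{equation}\label{eq:schedule}
m_t=320\,\kappa\left(1+\log_+\frac{t}{k\kappa}\right).
\end{equation}

\begin{proof}[Proof of \eqref{eq:main} and Theorem~\ref{thm:unknown}]
Let $q_t=6e^{-m_t/(128\kappa)}$ and $t_0=\#\{t\le n:m_t<320\kappa\}$, so that $q_t\le1/2$ for $t_0<t\le n$. We show that Assumption~\ref{ass} and \eqref{eq:cap} imply
\begin{equation}\label{eq:master}
\Reg_n\le C\Phi_n+C\left(\kappa+m_n+t_0+\frac1k\sum_{t=1}^nq_t\right)\sum_i\Delta_i\,.
\end{equation}
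Fix $\epsilon>0$, and put $z=\max\{\epsilon,\Dm\}$ and $S=\sum_l\sigma_l^2/\max\{\Delta_l,z\}$.

The estimates for the optimal arm may be unreliable, so we compare with the best arm whose estimates are reliable. A similar device is used by \citet{Lat16}. Let $J_t$ be the least $j$ with $\tau_j<m_t$, or $k$ if there is none. Then $J_t$ is nonincreasing in $t$. The event $\{J_t\ge j\}$ depends only on the rewards of arms $1,\dots,j-1$, and by Lemma~\ref{lem:var} it has probability at most $q_t^{j-1}$.

Assign each round $t\le n$, with $i=A_t$, to the first of the following types that applies.
\begin{enumerate}
\item $\Delta_i\le\epsilon$.
\item $t\le t_0$, or $G_j(t)<\mu_j$ for some $j$, or arm $i$ is not ready, or $s_i(t)\le\tau_i$.
\item $\Delta_i\le4\Delta_{J_t}$.
\item $U_i(t)\ge\mu_i+\Delta_i/2$.
\item All remaining rounds.
\end{enumerate}

\emph{Types 1 to 4.} Type 1 costs at most $n\epsilon$. By \eqref{eq:cap} and Lemma~\ref{lem:var}, the expected cost of type 2 is at most
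\[
(t_0+1)\Delta_k+\sum_i\Delta_i\,(1+2m_n+2\E\tau_i)\le C(t_0+m_n+\kappa)\sum_i\Delta_i\,.
\]
For $t>t_0$, Chebyshev's sum inequality for the decreasing weights $2^{2-j}$ and the nondecreasing gaps gives
\[
\E\Delta_{J_t}\le\sum_{j=2}^kq_t^{j-1}\Delta_j\le q_t\sum_{j=2}^k2^{2-j}\Delta_j\le\frac{2q_t}{k-1}\sum_j\Delta_j\,.
\]
So the expected cost of type 3 is at most $(16/k)\sum_tq_t\sum_j\Delta_j$. Type 4 is covered by Lemma~\ref{lem:over}.

\emph{Type 5.} We bound the cost of these rounds in terms of the regret itself. There are none unless $t_0<n$, so assume this. In such a round let $j=J_t$. Then $\Delta_j<\Delta_i/4$, so $j<k$ and hence $\tau_j<m_t$. Since arm $i$ was chosen,
\[
\min\{U_j(t),G_j(t)\}\le U_i(t)<\mu^*-\Delta_i/2<\mu_j-\Delta_i/4\,.
\]
As $G_j(t)\ge\mu_j$, Lemma~\ref{lem:under} applies with $y=\Delta_i/4\ge z/4$. Consider all type 5 rounds that share a triple $(j,s,b)=(J_t,s_j(t),b_j(t))$, and write $\omega=\omega_{j,s}$ and $\xi=\xi_{j,s,b}$. By the lemma there are at most $9\cdot2^{b/32}F(\omega)$ of them, each costs at most $4\omega\xi$, and there are none unless $\omega\xi>z/4$. With $g(x)=x\min\{1,x^2/z^2\}$ we have
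\[
\omega\xi\,\ind{\omega\xi>z/4}\le16\,g(\omega)\,(\xi+\xi^3)\,.
\]
The cost of type 5 is therefore at most
\begin{equation}\label{eq:five}
C\sum_{j=1}^k\sum_s\Lambda_{j,s}\,g(\omega_{j,s})F(\omega_{j,s})\,,\qquad
\Lambda_{j,s}=\ind{J_{t_0+1}\ge j}\sum_b2^{b/32}\big(\xi_{j,s,b}+\xi_{j,s,b}^3\big)\,.
\end{equation}
The indicator is independent of the rewards of arm $j$. By Minkowski's inequality and Lemma~\ref{lem:mom},
\[
\|\Lambda_{j,s}\|_8\le C2^{-j/8}\sum_b2^{b/32-b/8}\le C2^{-j/8}.
\]
The variables $\Lambda_{j,s}$ and $F$ are dependent, and we separate them by H\"older's inequality with exponents $8$, $4/3$ and $8$. Using Lemma~\ref{lem:var}, and bounding $\min\{a,c\}$ by either $c$ or $a^{3/4}c^{1/4}$, we get for all $x>0$
\begin{equation}\label{eq:holder}
\E\left[\Lambda_{j,s}\min\left\{T_l(n),\frac{\bar v_l}{x^2}\right\}\right]\le C2^{-j/8}h_l(x)\,,\quad
h_l(x)=\min\left\{\frac{\sigma_l^2}{x^2},\ (\E T_l(n))^{3/4}\sqrt{\frac{\sigma_l}{x}}\right\}.
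\end{equation}
For fixed $j$, the points $x=\omega_{j,s}$ form a geometric sequence with ratio $1/\sqrt2$. We sum over these points. If $\Delta_l<z$, then
\[
\sum_xg(x)h_l(x)\le\sigma_l^2\sum_x\min\{1/x,\ x/z^2\}\le C\sigma_l^2/z\,.
\]
If $\Delta_l\ge z$, use $g(x)\le x$, the first expression in $h_l$ for $x\ge\Delta_l$, and the second for $x<\Delta_l$. This gives
\[
\sum_xg(x)h_l(x)\le\frac{C\sigma_l^2}{\Delta_l}+C\big(\Delta_l\,\E T_l(n)\big)^{3/4}\left(\frac{\sigma_l^2}{\Delta_l}\right)^{1/4}.
\]
Now sum over $l$ with H\"older's inequality, recalling that $\Reg_n=\sum_l\Delta_l\E T_l(n)$, and then sum over $j$. By \eqref{eq:five} and \eqref{eq:holder}, the expected cost of type 5 is at most
\[
CS+C\,\Reg_n^{3/4}S^{1/4}\le\Reg_n/2+CS\,,
\]
where the last step is Young's inequality.

\emph{Conclusion.} Add the five costs and subtract $\Reg_n/2$, which is finite. Both $S$ and the sum in Lemma~\ref{lem:over} are at most the sum in \eqref{eq:Phi}. Taking the infimum over $\epsilon$ proves \eqref{eq:master}.

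For the schedule \eqref{eq:schedule} we have $t_0=0$ and $\sum_{t\ge1}q_t\le\sum_{t\ge1}\min\{1,(k\kappa/t)^{5/2}\}\le2k\kappa$. This proves \eqref{eq:main} for the basic algorithm and, by Lemma~\ref{lem:facts}(a), for the capped one.

For a general schedule, $t_0\le C\sum_{t\le n}q_t$, which gives the bound in Theorem~\ref{thm:unknown}. If $m_t=32+\log^2t$, then $e^{-m_t/(128\kappa)}\le t^{-2}$ for $t\ge e^{256\kappa}$. If $m_t=32t^\alpha$, then $\sum_te^{-m_t/(128\kappa)}\le\int_0^\infty e^{-t^\alpha/(4\kappa)}dt\le C_\alpha\kappa^{1/\alpha}$.
\end{proof}

The limit in Theorem~\ref{thm:main}(b) is proved in Appendix~\ref{app:asym}.

\section{Lower bounds}\label{sec:lower}

Fix a horizon $n$ and a strategy, which may depend on $n$. The first result concerns $\Phi_n$. It is a local bound in the spirit of those of \citet{Lat16,Lat18} for unit variances, and it is proved in Appendix~\ref{app:local}.

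\begin{theorem}\label{thm:local}
For every Gaussian bandit $\nu$ with a suboptimal arm, there is a Gaussian bandit $\nu'$ with the same variances such that $|\mu_i'-\mu_i|\le2\max\{\Delta_i,\Dm,\Phi_n(\nu)/n\}$ for all $i$ and
\[
\Reg_n(\nu')\ge\tfrac1{44}\max\left\{\Phi_n(\nu),\Phi_n(\nu')\right\}.
\]
\end{theorem}

If all positive gaps equal $\frac12\sqrt{V/n}$, then $\Phi_n=2\sqrt{nV}$. So for every vector of variances, regret $\sqrt{nV}/22$ is incurred on some bandit whose gaps are $O(\sqrt{V/n})$.

The second result concerns the kurtosis term. As in \citet{Lat17}, the alternative bandit hides a rare outlier.

\begin{theorem}\label{thm:outlier}
Let $\kappa>1$, $A\ge1$ and $M\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
\Reg_n\le A\sqrt{nV}+M\sum_i\Delta_i\qquad\text{for all bandits in }\cH_\kappa^k\,.
\end{equation}
Then, for every bandit in $\cH_\kappa^k$ and every arm $i$,
\[
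\E T_i(n)\ge\min\left\{\frac n4,\ \frac\kappa4\log\frac{n}{4(A\sqrt{n\kappa}+kM)}\right\}.
\]
\end{theorem}

\begin{proof}
Let $u=\E T_i(n)$ and assume $u\le n/4$. By Markov's inequality, $E=\{T_i(n)\le2u\}$ has probability at least $1/2$. Let $p=2/(\kappa+3)$ and replace each reward of arm $i$, independently with probability $p$, by a large number $x$. Since $p<1/2$, Lemma~\ref{lem:facts}(b) shows that the new bandit lies in $\cH_\kappa^k$.

The event $E$ depends on the rewards of arm $i$ only through the first $\lfloor2u\rfloor$ of them. Its probability in the new bandit is thus at least $(1-p)^{2u}/2\ge e^{-4u/\kappa}/2$. As $x\to\infty$, every other arm has gap $(1+o(1))px$, and the sum of the variances is $(1+o(1))p(1-p)x^2$. On $E$ the other arms are played at least $n/2$ times. Apply \eqref{eq:hyp} to the new bandit, divide by $px$ and let $x\to\infty$. The result is
\begin{equation}\label{eq:trade}
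\frac n4e^{-4u/\kappa}\le A\sqrt{n(1-p)/p}+(k-1)M\le A\sqrt{n\kappa}+kM\,,
\end{equation}
which rearranges to the claim.
\end{proof}

\paragraph{Known kurtosis}
Suppose \eqref{eq:hyp} holds with $M=A\sqrt{n\kappa/k}$. For $n\ge k\kappa$ and a suitable constant $A$, this is a weak consequence of \eqref{eq:main}. Theorem~\ref{thm:outlier} then gives
\[
\Reg_n\ge\frac\kappa8\log\left(\frac{n}{64A^2k\kappa}\right)\sum_i\Delta_i\qquad\text{on every bandit in }\cH_\kappa^k\,.
\]
This matches the second term of \eqref{eq:main} when $n\ge(8A)^4k\kappa$. If also $\kappa\ge3$, then on the bandit $\nu'$ of Theorem~\ref{thm:local} the regret is at least a universal constant times the whole right-hand side of \eqref{eq:main}.

\paragraph{Unknown kurtosis}
Fix $k$ and $A$, and let $h(n)=o(n)$. Suppose a strategy that does not use $\kappa$ satisfies \eqref{eq:hyp} with $M=A(h(n)+g(\kappa))$, for all $n$ and all $\kappa\ge3$. Consider a Gaussian bandit with $\Delta_2=\dots=\Delta_k=1$ and $nV\le1$. The guarantee for $\kappa=3$ shows that some arm has $\E T_i(n)\le u_n=A(h(n)+g(3)+1)$. For large $n$ we have $u_n\le n/4$, and \eqref{eq:trade} gives
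\[
kA\big(h(n)+g(\kappa)\big)\ge\frac n4e^{-4u_n/\kappa}-A\sqrt{n\kappa}\qquad\text{for all }\kappa\ge3\,.
\]
If $h(n)=n^\alpha$, take $n=\lfloor\kappa^{1/\alpha}\rfloor$ to get $g(\kappa)\ge c\kappa^{1/\alpha}$ for some $c>0$ and all large $\kappa$. If $h(n)=\log^2n$, take $n=\lfloor e^{\kappa/(16A)}\rfloor$. The right-hand side is then at least of order $n^{3/4}$, so $g(\kappa)\ge e^{c\kappa}$ for all large $\kappa$. These are the rates in Theorem~\ref{thm:unknown}.

\section{Summary}

Up to constants, the regret of scale free learning is the sum of a Gaussian term, which knowledge of the variances would not reduce, and the cost of $\kappa\log(e+n/(k\kappa))$ plays of each arm to look for outliers. Only the second part depends on whether $\kappa$ is known. Some questions remain.

\paragraph{Finite-time constants}
The asymptotic constant in Theorem~\ref{thm:main}(b) is exact, but the constant in \eqref{eq:main} is large and we have not tried to reduce it. A practical version would need sharper estimators.

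\paragraph{Computation}
The basic algorithm uses only averages, medians and counts. The cap requires an optimisation over $\cH_\kappa$, for which we do not give an efficient method.

\paragraph{Many arms and unknown kurtosis}
Theorem~\ref{thm:unknown} is matched by a lower bound only for fixed $k$. We do not know whether the term $t_0$ in \eqref{eq:master} has the best dependence on the number of arms.

\appendix

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:asym}

Throughout, $\kappa>1$ and all arms lie in $\cH_\kappa$. Write $\|P-Q\|$ for the supremum distance between the distribution functions of $P$ and $Q$.

\paragraph{The cap}
Given a distribution $Q$ and an integer $r\ge2$, let $a_j=\inf\{x:Q((-\infty,x])\ge j/r\}$ for $1\le j<r$. Partition the line into the points $a_j$ and the open intervals that remain. There are at most $2r-1$ cells, and each open interval has $Q$-mass at most $1/r$. Let
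\[
D_r(P,Q)=\sum_{\text{cells }E}P(E)\log\frac{P(E)}{Q(E)}\,.
\]
For any integer $s\ge1$, let $\hat\nu_{i,s}$ be the empirical distribution of $X_{i,1},\dots,X_{i,s}$, and put
\[
r_s=1+\lceil\sqrt s\rceil\,,\qquad f(s,t)=\log\big(4kt\log^2(t+1)\big)+(2r_s+1)\log(s+1)\,.
\]
The cap is infinite for an unplayed arm. Otherwise, with $s=T_i(t-1)$ and $\sup\emptyset=-\infty$,
\[
G_i(t)=\sup\left\{\text{mean of }Q:\ Q\in\cH_\kappa,\ s\,D_{r_s}(\hat\nu_{i,s},Q)\le f(s,t)\right\}.
\]
It is equivariant under increasing affine maps. It is also universally measurable, since its strict upper level sets are projections of Borel sets.

For $Q=\nu_i$ the partition is deterministic, so the method of types \citep[Theorem 11.2.1]{CT06} gives $\PP(sD_r(\hat\nu_{i,s},\nu_i)>x)\le(s+1)^{2r-1}e^{-x}$. A union bound over $s$ yields $\PP(G_i(t)<\mu_i)\le1/(4kt\log^2(t+1))$. Since $\sum_{t\ge1}1/(t\log^2(t+1))<4$, condition \eqref{eq:cap} holds.

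Hence \eqref{eq:main} holds for the capped algorithm. The Burnetas--Katehakis bound therefore applies to it. This gives the required lower limit, and shows that $K_\kappa(\nu_i,\mu^*)>0$ for suboptimal arms. The upper limit rests on the following lemma.

\begin{lemma}\label{lem:lsc}
Let $\nu\in\cH_\kappa$ have mean less than $\theta$, and let $0<L<K_\kappa(\nu,\theta)$. There is an $\eta>0$ such that $\KL(P,Q)>L$ whenever $\|P-\nu\|\le2\eta$ and $Q\in\cH_\kappa$ has mean at least $\theta-2\eta$.
\end{lemma}

\begin{proof}
If not, there are $P_m\to\nu$ weakly and $Q_m\in\cH_\kappa$ with means at least $\theta-o(1)$ and $\KL(P_m,Q_m)\le L$. We derive the contradiction $K_\kappa(\nu,\theta)\le L$ from two facts.

First, $\KL$ is jointly lower semicontinuous under weak convergence \citep{Pos75}. Second, a sequence in $\cH_\kappa$ with bounded second moments has bounded fourth moments. It therefore has a subsequence that converges weakly and in its first two moments. By Fatou's lemma, the limit is either a point mass or a member of $\cH_\kappa$.

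\emph{Case 1: the second moments of $Q_m$ are bounded along a subsequence.} Take a limit $Q$. Its mean is at least $\theta$, and $\KL(\nu,Q)\le L$. As $\nu$ is not a point mass, neither is $Q$, so $Q\in\cH_\kappa$.

Choose units in which $Q$ has mean $0$ and variance $1$, and let $\gamma$ be its third moment. Let $R$ be supported on $\pm\sqrt\kappa$ with a small mean $\rho>0$, and put $Q^h=(1-h)Q+hR$. If the kurtosis of $Q$ is less than $\kappa$, then $Q^h\in\cH_\kappa$ for small $h$ by continuity. If it equals $\kappa$, the derivative of the kurtosis of $Q^h$ at $h=0$ is
\[
(\kappa^2-\kappa-4\gamma\rho)-2\kappa(\kappa-1)=\kappa-\kappa^2-4\gamma\rho\,.
\]
This is negative for small $\rho$, so again $Q^h\in\cH_\kappa$ for small $h>0$. The mean of $Q^h$ exceeds that of $Q$. Thus $K_\kappa(\nu,\theta)\le\KL(\nu,Q^h)\le L-\log(1-h)$. Let $h\to0$.

\emph{Case 2: the second moments tend to infinity.} Rescale $P_m$ and $Q_m$ by a common factor so that $Q_m$ has second moment one. The divergence is unchanged, and the rescaled $P_m$ converge to $\delta_0$. A limit $Q$ of the rescaled $Q_m$ has second moment one, and $a=Q(\{0\})$ satisfies $-\log a=\KL(\delta_0,Q)\le L$. So $0<a<1$ and $Q\in\cH_\kappa$. It remains to show that $K_\kappa(\nu,\theta)\le-\log a$.

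If $a\le1/2$, this follows from Lemma~\ref{lem:facts}(b) with $p=1/2$. Suppose $a>1/2$. Standardise $Q$, and let $y$ be the square of the position of the atom. Two applications of the Cauchy--Schwarz inequality off the atom give
\[
a^2y\le(1-a)(1-ay)\qquad\text{and}\qquad\kappa\ge ay^2+\frac{(1-ay)^2}{1-a}\,.
\]
The first says that $y\le(1-a)/a<1$. The right-hand side of the second is decreasing for $y<1$, and equals $1/(a(1-a))-3$ at $y=(1-a)/a$. Hence $a(1-a)\ge1/(\kappa+3)$. Lemma~\ref{lem:facts}(b) now applies to every $p\in(1-a,1/2]$ and gives $K_\kappa(\nu,\theta)\le-\log(1-p)$. Let $p\to1-a$.
\end{proof}

\paragraph{The upper limit}
Fix a suboptimal arm $i$ and $0<L<K_\kappa(\nu_i,\mu^*)$, and take $\eta$ from Lemma~\ref{lem:lsc} with $\theta=\mu^*$.

We first count the rounds $t\le n$ with $\min\{U_1(t),G_1(t)\}<\mu^*-\eta$. The expected number of rounds with $G_1(t)<\mu^*$ or $\tau_1\ge m_t$ is at most $1+2k\kappa$. By Lemma~\ref{lem:under}, the number of the others is at most
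\[
\sum_{s,b}\left(\frac{\omega_{1,s}\xi_{1,s,b}}{\eta}\right)^3\cdot9\cdot2^{b/32}\,\frac{\sum_l\bar v_l}{\omega_{1,s}^2}\,,
\]
where $s$ and $b$ run over powers of two as in \S\ref{sec:alg}. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:mom} and~\ref{lem:var}, this has expectation at most $CV\sigma_1/\eta^3$. Both bounds are independent of $n$.

In every other round in which arm $i$ is played, $G_i(t)\ge\mu^*-\eta$. Let $\ell_n$ be the least positive integer such that all $s\ge\ell_n$ satisfy
\[
f(s,n)\le Ls\qquad\text{and}\qquad(L+\log2)/\log r_s\le\eta\,.
\]
Then $\ell_n=(1+o(1))\log(n)/L$.

Suppose that $t\le n$, $s=T_i(t-1)\ge\ell_n$ and $G_i(t)\ge\mu^*-\eta$. Then some $Q\in\cH_\kappa$ with mean at least $\mu^*-2\eta$ has $D_{r_s}(\hat\nu_{i,s},Q)\le L$. Define
\[
P=\sum_E\hat\nu_{i,s}(E)\,Q(\,\cdot\mid E)\,,
\]
where the sum is over the cells of positive empirical mass. Then $\KL(P,Q)=D_{r_s}(\hat\nu_{i,s},Q)\le L$, and Lemma~\ref{lem:lsc} gives $\|P-\nu_i\|>2\eta$.

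For a cell $E$ that is an open interval, merging all other cells shows that $L\ge\hat\nu_{i,s}(E)\log r_s-\log2$. Hence $\hat\nu_{i,s}(E)\le\eta$. Since $P$ and $\hat\nu_{i,s}$ give every cell the same mass, $\|P-\hat\nu_{i,s}\|\le\eta$. It follows that $\|\hat\nu_{i,s}-\nu_i\|>\eta$. For fixed $s$, this event has probability at most $2e^{-2s\eta^2}$ \citep{Mas90}.

Arm $i$ is played at most once for each value of $s$, so
\[
\E T_i(n)\le\ell_n+\sum_{s\ge1}2e^{-2s\eta^2}+1+2k\kappa+CV\sigma_1/\eta^3\,.
\]
Divide by $\log n$, let $n\to\infty$, and then let $L$ increase to $K_\kappa(\nu_i,\mu^*)$. \qed

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

For $\epsilon>0$ let $d_i=\max\{\Delta_i,\Dm,\epsilon\}$ and
\[
\Gamma(\epsilon)=\sum_{i=1}^k\frac{\sigma_i^2}{d_i}\left(1+\log\frac{d_i}\epsilon\right).
\]
This function is continuous, tends to infinity at zero and tends to zero at infinity. Fix $\epsilon$ with $\Gamma(\epsilon)=n\epsilon$. Then $\Phi_n(\nu)\le2n\epsilon$.

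If $\epsilon>\Dm$, then $\Gamma(\epsilon)$ equals the sum in \eqref{eq:Phi}. That sum is nonincreasing in $\epsilon$, so in this case $\Phi_n(\nu)\ge n\epsilon$. In all cases, therefore, $d_i\le\max\{\Delta_i,\Dm,\Phi_n(\nu)/n\}$. Note also that $d_1=d_2=\min_id_i$.

For $a\in\{1,2\}$, let $\nu^a$ be the Gaussian bandit with the given variances in which arm $a$ has mean $\mu^*$ and each other arm $l$ has mean $\mu^*-d_l$. For $i\ne a$, let $\nu^{a,i}$ be obtained from $\nu^a$ by raising the mean of arm $i$ to $\mu^*+d_i$. In all these bandits, the mean of each arm $l$ is within $2d_l$ of $\mu_l$.

In each of these bandits, a suboptimal arm $l$ has gap at least $d_l$. If $l$ is the optimal arm, the smallest positive gap is $d_l$. Since $x\mapsto(1+\log(x/\epsilon))/x$ is decreasing on $[\epsilon,\infty)$, each of them has $\Phi_n\le n\epsilon+\Gamma(\epsilon)=2n\epsilon$.

Let $B$ be the largest regret of the strategy over these bandits. As $16e<44$, it suffices to prove $B\ge n\epsilon/(8e)$.

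The relative entropy between the laws of the history under $\nu^a$ and $\nu^{a,i}$ is $2d_i^2\,\E_{\nu^a}T_i(n)/\sigma_i^2$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge e^{-\KL(P,Q)}/2$. For both facts see \citet[Lemma 15.1 and Theorem 14.2]{LS20}. With $E=\{T_i(n)\ge n/2\}$ they give
\[
2B\ge\Reg_n(\nu^a)+\Reg_n(\nu^{a,i})\ge\frac{nd_i}4\exp\left(-\frac{2d_i^2\,\E_{\nu^a}T_i(n)}{\sigma_i^2}\right).
\]
If $B<n\epsilon/(8e)$, it follows that
\[
d_i\,\E_{\nu^a}T_i(n)\ge\frac{\sigma_i^2}{2d_i}\log\frac{nd_i}{8B}\ge\frac{\sigma_i^2}{2d_i}\left(1+\log\frac{d_i}\epsilon\right).
\]
Sum over $i\ne a$ and over $a\in\{1,2\}$. Every arm appears at least once, so
\[
2B\ge\Reg_n(\nu^1)+\Reg_n(\nu^2)\ge\Gamma(\epsilon)/2=n\epsilon/2\,.
\]
This contradicts $B<n\epsilon/(8e)$. \qed

\end{document}
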